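# A Linear Programming Framework for Verifying Reinforcement Learning with Simulators and Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy is often trained by one party and used by another, who wants to confirm that it is near-optimal without repeating the training. For multi-armed bandits, the number of samples needed to check an untrusted proof of this claim is known up to logarithmic factors. We determine it for discounted Markov decision processes (MDPs), using a solution of the primal-dual optimality conditions of a linear program (LP) as the proof. Let $H$ be the effective horizon, $B$ the coverage parameter, and $\epsilon$ the accuracy in normalized return. With a simulator, the sample complexity is $\Theta(BH\epsilon^{-2}\log(1/\delta))$, with no dependence on the number of states and no hidden logarithms. With offline data and a large state space, it is $\tilde\Theta(B\sqrt{|S||A|}\,H/\epsilon^2+B\sqrt{|S|}\,H^2/\epsilon)$. The second term is the cost of certifying that the data cover the policy.

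## 1 Introduction

PAC verification asks whether the output of a learning algorithm can be checked with fewer samples than it took to produce (Goldwasser et al., 2021; Mutreja & Shafer, 2023). A verifier with limited data receives help from a prover who may lie. In reinforcement learning (RL), rollouts reveal the return of a policy, but they do not show that no other policy is much better.

Christ et al. (2025) studied this question for bandits. They compare against $\sigma$-smooth policies, which give each action probability at most $\sigma$. Their verifier makes $\tilde O(\sigma|A|/\epsilon^2)$ queries, and their lower bound matches up to logarithmic factors. To our knowledge, the sample complexity for MDPs has remained open. The bandit protocol checks the claimed value of an arm by pulling it. In an MDP, the optimal value of an action depends on all later decisions and cannot be sampled in this way.

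Our starting point is the LP framework that Kim et al. (2024) developed for reward learning. They express near-optimality of an expert through primal feasibility, importance-weighted dual feasibility, and a small duality gap. These conditions control every policy whose occupancy measure is at most $B$ times the data distribution. Kim et al. solve the conditions for an unknown reward. We let a prover supply their solution and ask how cheaply it can be tested. This is possible with few samples because the feasibility constraints only need to hold on average.

The paper establishes the following results.

- With a simulator, $O(BH\epsilon^{-2}\log(1/\delta))$ samples suffice, and this is optimal (Theorems 3.3 and 3.4). For one state, this removes the logarithmic gap in Christ et al. (2025).
- The prover needs about as many samples as a minimax learner (Proposition 3.5). Without a prover, the task can be exponentially harder (Proposition 3.6).
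- With offline data, we give upper and lower bounds that match up to logarithmic factors for large state spaces (Theorems 4.2 and 4.3).

Appendix A discusses further related work and the origins of our tools.

## 2 Preliminaries

### 2.1 Markov Decision Process (MDP)

Let $S$ and $A$ be finite, and write $x=(s,a)\in X=S\times A$. A transition at $x$ returns a reward $R\in[0,1]$ with mean $r(x)$ and a state $s'\sim P(\cdot|x)$. The initial distribution is $\mu_0$, the discount factor is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. We write $Pv(x)$ and $\mathrm{Var}_x(v)$ for the mean and variance of $v(s')$.

A stationary policy $\pi$ has value functions $v^\pi,q^\pi$ with entries in $[0,H]$. Its occupancy measure is $d^\pi(x)=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi(x_t=x)$, and its normalized return is $J(\pi)=r^\top d^\pi\in[0,1]$. Every $u:S\to\mathbb R$ satisfies the flow identity

$$\sum_x d^\pi(x)\big(u(s)-\gamma Pu(x)\big)=(1-\gamma)\mu_0^\top u. \tag{1}$$

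For $\sigma\in[1/|A|,1]$, let $\Pi_\sigma$ contain the policies with $\pi(a|s)\le\sigma$ everywhere. The choice $\sigma=1$ imposes no restriction. Given a reference distribution $\mu$ on $X$ and $B\ge1$, a policy is *covered* if $d^\pi\le B\mu$. Define

$$J^*=\max_{\pi\in\Pi_\sigma}J(\pi),\qquad J_B=\max\{J(\pi):\pi\in\Pi_\sigma\text{ is covered}\},$$

with $\max\emptyset=-\infty$. If $\mu$ is uniform and $B=\sigma|S||A|$, all smooth policies are covered. Smooth bandits are the case $|S|=1$, $\gamma=0$.

### 2.2 LP Certificates

A *certificate* is a triple $v\in[0,H]^S$, $q,\lambda\in[0,H]^X$ such that, for every $\pi\in\Pi_\sigma$,

$$v(s)\ge\sum_a\pi(a|s)q(s,a)\quad\text{for all }s. \tag{2}$$

This condition can be checked without samples. The vector $\lambda$ is the multiplier of the constraint $d\le B\mu$. The residual and the objective are

$$g=r+\gamma Pv-q-\lambda,\qquad U=(1-\gamma)\mu_0^\top v+\ell,\quad\text{where }\ell=B\mu^\top\lambda.$$

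The certificate is *feasible* if $g\le0$. Let $\bar J$ be the least objective of a feasible certificate. We also put $\kappa_v(x)=1+\gamma\mathrm{Var}_x(v)/H$, so that

$$\mathrm{Var}\big(R+\gamma v(s')\mid x\big)\le\tfrac12+2\gamma^2\mathrm{Var}_x(v)\le2H\kappa_v(x). \tag{3}$$

**Lemma 2.1.** *Let $(v,q,\lambda)$ have entries in $[0,H]$ and satisfy (2) for a policy $\pi$. Let $d=d^\pi$.*

*(i) $J(\pi)\le(1-\gamma)\mu_0^\top v+d^\top(\lambda+g)$, with equality if (2) is an equality. In particular, $J(\pi)\le U+d^\top g$ if $\pi$ is covered.*

*(ii) $d^\top\kappa_v\le2+2d^\top(\lambda+g_+)$.*

*(iii) $J_B\le\bar J\le J^*$. Moreover, $\bar J=J_B$ if an optimal policy of $\Pi_\sigma$ is covered, or if $\sigma=1$ and $\mu$ is an occupancy measure.*

*Proof.* See Appendix B.

### 2.3 Policy Verification: Checking an Untrusted Claim

The verifier knows $S,A,\gamma,\mu_0,\sigma,B$, a policy $\hat\pi$, and parameters $\tau\ge0$, $\epsilon\in(0,1]$, $\delta\in(0,1/4]$. It takes private samples and exchanges messages with a prover who knows the MDP and $\mu$. We require two properties.

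- **Completeness.** If $\bar J-J(\hat\pi)\le\tau$, some prover makes the verifier accept with probability at least $1-\delta$.
- **Soundness.** If $J_B-J(\hat\pi)>\tau+\epsilon$, the verifier rejects with probability at least $1-\delta$ against every prover.

By Lemma 2.1(iii), completeness always applies to $\tau$-optimal policies. The two benchmarks coincide for smooth policies with the uniform reference above, under single-policy concentrability, and in the setting of Kim et al. (2024). Soundness holds for every $\hat\pi$, so the prover may also supply the policy.

With a *simulator*, a sample is a draw from $\mu$ or a transition at a chosen pair. *Offline*, the samples are i.i.d. triples $(x,R,s')$ with $x\sim\mu$, and completeness is required only for covered $\hat\pi$. Our protocols use one message. Our lower bounds allow any number of rounds.

## 3 Verification with a Simulator

Throughout, $\eta=\epsilon/10$.

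### 3.1 LP Formulation of the Verifier

**Probing a constraint.** A false certificate may have many small violations or a few large ones. A random walk with a random barrier detects both at the right rate.

**Lemma 3.1.** *Let $Z_1,Z_2,\ldots$ be bounded i.i.d. variables with $Z_i\le H$ and mean $m$. Let $b$ be independent and uniform on $[0,H]$, and let $T=\inf\{n\ge1:Z_1+\dots+Z_n\le b\}$. Then $\mathbb P(T=\infty)\ge m_+/H$. If $m<0$, then*

$$\mathbb ET\le1+\frac{\mathrm{Var}(Z_1)}{2H|m|}.$$

*Proof.* See Appendix C.

A *probe* draws $x\sim\mu$ and runs this walk on fresh transitions at $x$, with

$$Z=R+\gamma v(s')-q(x)-\lambda(x)-\eta.$$

Here $Z\le H$ and $\mathbb EZ=g(x)-\eta$.

**Bending the certificate.** Honest probes are short when the slack of each constraint is proportional to its variance. A concave change of variables creates this slack.

**Lemma 3.2.** *Suppose a certificate satisfies $g\le\eta\kappa_v/4$. Let $f(y)=y-\eta y^2/(2H)$. Then $(f(v),f(q),\lambda)$ is a certificate with no larger objective, and its probes satisfy $\mathbb ET\le1+4/\eta$ at every pair.*

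*Proof.* See Appendix C.

**The verifier.** After checking that the message is a certificate, the verifier performs three steps.

1. Average $B\lambda(x)$ over $n_1=\lceil20BH/\eta^2\rceil$ draws from $\mu$ to obtain $\hat\ell$. Reject if $\hat\ell>2$. Set $\hat U=(1-\gamma)\mu_0^\top v+\hat\ell$.
2. Run $n_2=\lceil5/\eta^2\rceil$ rollouts of $\hat\pi$ from $\mu_0$, stopping after each transition with probability $1-\gamma$. Let $\hat J$ be the average of their last rewards. Reject if $\hat U-\hat J>\tau+3\eta$.
3. Run $n_3=\lceil3BH/\eta\rceil$ independent probes.

It also rejects as soon as its sample count exceeds $10\big(n_1+Hn_2+n_3(2+4/\eta)\big)$. Otherwise it accepts.

### 3.2 Optimality Guarantee with a Simulator

**Theorem 3.3.** *The majority vote of $O(\log(1/\delta))$ independent runs on the same message is complete and sound. It uses*

$$O\!\left(\frac{BH}{\epsilon^2}\log\frac1\delta\right)\text{ samples.}$$

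*Proof.* See Appendix D.

**Theorem 3.4.** *Let $|A|\ge2\lceil1/\sigma\rceil$, $\epsilon\le1/64$, and $\tau=0$. Suppose either that $H\ge2$ and $2\le|S|\le2^H$, or that $H=|S|=1$. For uniform $\mu$ and $B=\sigma|S||A|$, every verifier needs $\Omega(BH\epsilon^{-2}\log(1/\delta))$ samples on some instance.*

*Proof.* See Appendix E.

**Sample complexity analysis.** Taking $|S|=2$, $\sigma=1$, and $|A|=\lfloor B/2\rfloor$ shows that Theorem 3.3 is tight for all $B\ge4$ and $H\ge2$. For smooth bandits the rate is $\Theta(\sigma|A|\epsilon^{-2}\log(1/\delta))$. In an MDP, Theorem 3.4 shows that smoothness within each state still leaves a factor $|S|$. A bound on the occupancy ratio is what removes it.

### 3.3 The Role of the Prover

The prover does not need the exact model.

**Proposition 3.5.** *Suppose $J^*-J(\hat\pi)\le\tau$. From $O\big(|X|H\epsilon^{-2}\log\frac{|X|H}{\epsilon\delta}\big)$ transitions, a prover can compute, with probability at least $1-\delta$, a message that the verifier of Theorem 3.3 accepts with probability at least $1-\delta$.*

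*Proof.* See Appendix F.

The message is essential even when the policy is already given.

**Proposition 3.6.** *For infinitely many $|S|$, there are instances with $|A|=2$, $\sigma=1$, $B=16$, $\tau=0$, $\epsilon=1/3$, $\delta=1/4$, and $H=O(\log|S|)$, in which all policies are covered and a verifier without a prover needs $\Omega(\sqrt{|S|/\log|S|})$ samples.*

*Proof.* See Appendix G.

On these instances, Theorem 3.3 uses $O(\log|S|)$ samples.

## 4 Offline Verification

### 4.1 LP Formulation of the Offline Verifier

An offline verifier can neither probe a pair nor roll out $\hat\pi$. We therefore ask for both primal and dual variables, and reduce their feasibility to identity testing.

For nonnegative vectors, let $h^2(\mathsf p,\mathsf q)=\sum_i(\sqrt{\mathsf p_i}-\sqrt{\mathsf q_i})^2$. We use the following consequence of Daskalakis et al. (2018, Theorem 1): *given a distribution $\mathsf q$ on $n$ points and a tolerance $\alpha$, $O(\sqrt n/\alpha)$ samples from $\mathsf p$ distinguish $\mathsf p=\mathsf q$ from $h^2(\mathsf p,\mathsf q)\ge\alpha$ with probability $0.99$.*

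**Primal variables.** The prover sends a certificate and vectors $m,\bar q\in[0,H]^X$ with $m\le q+\lambda$. These are its claims for $r+\gamma Pv$ and $q^{\hat\pi}$. Put $\bar v(s)=\sum_a\hat\pi(a|s)\bar q(s,a)$.

Given a sample, the verifier rounds

$$D=R+\gamma v(s')-m(x)\quad\text{and}\quad\bar D=R+\gamma\bar v(s')-\bar q(x)$$

randomly and without bias to adjacent points of $G=\{0,\pm1,\pm2,\pm4,\ldots,\pm2^{\lceil\log_2H\rceil}\}$. Call the results $Y$ and $\bar Y$. Then

$$|Y|\le2H,\qquad Y^2\le1+4D^2, \tag{4}$$

and likewise for $\bar Y$. The prover sends claimed laws $\nu,\bar\nu$ of $(x,Y)$ and $(x,\bar Y)$. Under each, the second coordinate must have conditional mean zero given $x$.

**Dual variables.** The prover sends importance weights $w\in[0,B]^X$ satisfying $\mathbb E_{\bar\nu}[w(x)^2\bar Y^2]\le17BH$, and a state distribution $\rho$. Write $(\rho\hat\pi)(s,a)=\rho(s)\hat\pi(a|s)$, and define

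$$\tilde d(x)=w(x)\mu(x),\quad\tilde\rho(s)=\sum_a\tilde d(s,a),\quad\rho^+(s')=(1-\gamma)\mu_0(s')+\gamma\sum_x\tilde d(x)P(s'|x).$$

The dual flow constraint is $\tilde\rho=\rho^+$.

**The verifier.** Let $c=10^{-6}$ and $\Lambda=\log(1/\eta)\ge2$. The verifier checks the stated conditions on the message and runs five identity tests.

| | Comparison | Tolerance |
|---|---|---|
| (a) | laws of $(x,Y)$ and $(x,\bar Y)$ against $\nu$ and $\bar\nu$ | $c\eta^2/(BH)$ |
| (b) | $\tilde d$ against $\rho\hat\pi$ | $c\eta^2/H$ |
| (c) | $\tilde\rho$ and $\rho^+$, each against $\rho$ | $c\eta/(\Lambda H^2)$ |

It also performs Step 1 of Section 3.1. It accepts if nothing rejects and $\hat U-(1-\gamma)\mu_0^\top\bar v\le\tau+\eta$.

### 4.2 Optimality Guarantee for Offline Verification

**Lemma 4.1.** *Suppose the message meets the stated conditions, $\ell\le4$, and all five squared distances are below their tolerances. Then $J_B\le U+\eta$ and $J(\hat\pi)\ge(1-\gamma)\mu_0^\top\bar v-\eta$.*

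*Proof.* See Appendix H.

**Theorem 4.2.** *The majority vote of $O(\log(1/\delta))$ independent runs is a complete and sound offline verifier. It uses*

$$O\!\left(B\left[\frac{H\sqrt{|S||A|\log(2H)}}{\epsilon^2}+\frac{H^2\sqrt{|S|}\,\log(2/\epsilon)}{\epsilon}\right]\log\frac1\delta\right)\text{ samples.}$$

*Proof.* See Appendix I.

**Theorem 4.3.** *Let $\sigma=1$, $\tau=0$, $\delta=1/4$, $|S|\ge2$, $|A|\ge3$, $B\ge4$, $H\ge8$, and $\epsilon\le1/64$. Even if $\mu$ is known, every offline verifier needs*

*(i) $\Omega\big(B\sqrt{|S||A|}\,H/\epsilon^2\big)$ samples, and*

*(ii) $\Omega\big(B\sqrt{|S|}\,H^2/(\epsilon\log^2H)\big)$ samples, once $|S|$ is large enough in terms of $B,H,\epsilon$.*

*The implied constants are absolute.*

*Proof.* See Appendix J.

**Sample complexity analysis.** Offline learning with a covered deterministic optimal policy takes $\tilde\Theta(B|S|H/\epsilon^2)$ samples in our normalization (Li et al., 2024). Verification reduces the dependence on $|S|$ to its square root.

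**The price of certifying coverage.** Suppose $\hat\pi$ is promised to be covered. Then the first step of Appendix H also applies to $(\bar v,\bar q,0)$, so tests (b) and (c) can be dropped. The $H^2/\epsilon$ term therefore comes entirely from the absence of that promise.

## 5 Conclusion

Primal-dual optimality conditions give sample-optimal proofs of near-optimality in MDPs. The simulator bounds match up to constants. The offline bounds match up to logarithms when $|S|$ is large, and for every $|S|\ge2$ when $\epsilon\le\sqrt{|A|}/H$. We have not determined the offline rate in the remaining regime. Our offline protocol also assumes that the honest prover knows the instance exactly.

## A Related Work

**Verification and distribution testing.** The idea of letting a prover describe a distribution and then testing identity appears in Chiesa & Gur (2018). Bun et al. (2026) relate PAC verification to a restricted form of identity testing. Applied to whole transitions, the idea needs an alphabet of size at least $|S|^2|A|$, giving a cost linear in $|S|$. The LP variables reduce the alphabet to $O(|S||A|\log2H)$. A square-root lower bound for certifying stopping policies appears in arXiv:2612.47818.

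**Bellman residuals and the LP approach.** The relaxed, importance-weighted flow constraint of Kim et al. (2024) builds on Ozdaglar et al. (2023). The closest test to our probe is in arXiv:2612.22753. That work learns from a realizable class by using repeated transitions at a pair, in a variance-dependent number, to decide whether a residual vanishes. Our test is one-sided and estimates no variances.

**Tools.** Chandrasekaran & Karp (2014) use random walks to find a biased coin. Lemma 2.1(ii) and the self-loop instances adapt Azar et al. (2013). Appendix F adapts the decoupling argument of Agarwal et al. (2020). The other lower bounds draw on combination locks with hidden state types (Sekhari et al., 2021), paired perturbations (Paninski, 2008), and planted sets of states (Foster et al., 2022).

## B Proof of Lemma 2.1

**(i)** Write $r=g+q+\lambda-\gamma Pv$, average over $d$, and apply (2) and (1).

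**(ii)** For $t\in[0,1]$ and real $z$, convexity gives

$$(t+\gamma z)^2\le(1-\gamma)(Ht)^2+\gamma z^2\le H+\gamma z^2. \tag{5}$$

Let $u=H-v$ and $y=r+\gamma Pv\in[0,H]^X$. By (1), (2), and Jensen's inequality,

$$\gamma d^\top P(u^2)\le\sum_xd(x)u(s)^2\le d^\top(H-q)^2.$$

Since $H-y=(1-r)+\gamma Pu$, inequality (5) gives $\gamma(Pu)^2\ge(H-y)^2-H$. Subtracting,

$$\gamma\sum_xd(x)\mathrm{Var}_x(v)\le H+d^\top\big[(H-q)^2-(H-y)^2\big]\le H+2H\,d^\top(y-q)_+.$$

The claim follows from $y-q=\lambda+g$.

**(iii)** Part (i) gives $J_B\le\bar J$. The optimal value functions of $\Pi_\sigma$, with $\lambda=0$, form a feasible certificate of objective $J^*$. This proves the inequalities and the first equality case.

Now let $\sigma=1$ and let $\mu$ be an occupancy measure. The LP defining $J_B$ is feasible at $d=\mu$, so duality gives

$$J_B=\min_{v\in\mathbb R^S}\Phi(v),\qquad\Phi(v)=(1-\gamma)\mu_0^\top v+B\mu^\top(b_v)_+,$$

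where $b_v(x)=r(x)+\gamma Pv(x)-v(s)$. Writing $v=v_+-v_-$, we have

$$(b_{v_+})_+(x)\le(b_v)_+(x)+\gamma Pv_-(x)-v_-(s).$$

This is immediate when $v(s)\ge0$. When $v(s)<0$, it holds because $b_{v_+}(x)\ge0$. Applying (1) to $\mu$ gives

$$\Phi(v_+)\le\Phi(v)-(B-1)(1-\gamma)\mu_0^\top v_-\le\Phi(v).$$

Truncating $v$ above at $H$ does not increase $\Phi$ either. Residuals become nonpositive at truncated states and do not increase elsewhere. Hence some minimizer lies in $[0,H]^S$. Taking $q(s,a)=v(s)$ and $\lambda=(b_v)_+$ gives a feasible certificate of objective $J_B$. ∎

## C Proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Let $W_k=Z_1+\dots+Z_k$, with $W_0=0$. Put $L_n=\min_{1\le k\le n}W_k$ and $a_n=\mathbb E\min_{0\le k\le n}W_k$. Since $L_n\le H$,

$$\mathbb P(T>n)=\mathbb P(L_n>b)=\mathbb E(L_n)_+/H.$$

Separating the first increment gives $\mathbb EL_n=m+a_{n-1}$. Also $\mathbb E\min(L_n,0)=a_n$. Therefore

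$$\mathbb E(L_n)_+=m+a_{n-1}-a_n\ge m,$$

and letting $n\to\infty$ proves the first claim. Summing and reversing time gives

$$\sum_{n=1}^N\mathbb E(L_n)_+=Nm-a_N=\mathbb E\max_{0\le k\le N}(W_N-W_k)=\mathbb E\max_{0\le k\le N}W_k.$$

Kingman's (1962) inequality states that $\mathbb E\sup_{k\ge0}W_k\le\mathrm{Var}(Z_1)/(2|m|)$ when $m<0$. The second claim follows from $\mathbb ET=1+\sum_{n\ge1}\mathbb P(T>n)$. ∎

**Lemma 3.2.** On $[0,H]$, the function $f$ is increasing, concave, and 1-Lipschitz, and $0\le f(y)\le y$. Thus (2) is preserved by Jensen's inequality, and the objective does not increase.

Let $y=r+\gamma Pv$. Since $f$ is quadratic, (5) gives

$$r+\gamma Pf(v)=y-\frac{\eta\gamma}{2H}(Pv)^2-\frac\eta2(\kappa_v-1)\le f(y)+\eta-\frac\eta2\kappa_v.$$

Moreover, $f(y)\le f(q)+\lambda+g_+$. The probe increment of the new certificate therefore has mean at most $g_+-\eta\kappa_v/2\le-\eta\kappa_v/4$. By (3), its variance is at most $2H\kappa_{f(v)}\le2H\kappa_v$. Lemma 3.1 completes the proof. ∎

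## D Proof of Theorem 3.3

The sample budget of one run is $O(BH/\eta^2)$. It suffices to show that one run errs with probability at most $1/5$.

Since $B\lambda\in[0,BH]$, we have $\mathrm{Var}(\hat\ell)\le BH\ell/n_1$. The last reward of a rollout has mean $J(\hat\pi)$ and variance at most $1/4$. By Chebyshev's inequality, each of the events

$$|\hat\ell-\ell|\le\eta\sqrt\ell,\qquad|\hat J-J(\hat\pi)|\le\eta \tag{6}$$

has probability at least $19/20$. On the first event, $\hat\ell\le2$ implies $\ell\le4$, and hence $\hat U\ge U-2\eta$.

**Completeness.** Suppose the prover holds a certificate with

$$g\le\eta\kappa_v/4,\qquad\ell\le1,\qquad U\le J(\hat\pi)+\tau+\eta. \tag{7}$$

A certificate attaining $\bar J$ qualifies, since $\ell\le\bar J\le1$. The prover sends its bent version from Lemma 3.2. Under (6), Steps 1 and 2 pass. The expected sample count is at most one tenth of the budget, so the budget is exceeded with probability at most $1/10$. The total error is at most $1/5$.

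**Soundness.** Fix any certificate and a covered $\pi\in\Pi_\sigma$ with $J(\pi)>J(\hat\pi)+\tau+10\eta$.

If $g^\top d^\pi<2\eta$, Lemma 2.1(i) gives $U>J(\hat\pi)+\tau+8\eta$. Under (6), Step 1 or Step 2 rejects.

If $g^\top d^\pi\ge2\eta$, coverage gives $\mu^\top(g-\eta)_+\ge\eta/B$. By Lemma 3.1, each probe would run forever with probability at least $\eta/(BH)$. The budget is therefore exceeded with probability at least $1-e^{-3}$, unless the verifier has already rejected. ∎

## E Proof of Theorem 3.4

Let $k=\lceil1/\sigma\rceil$, and form $\lfloor|A|/k\rfloor\ge2$ disjoint blocks of $k$ actions. Let $\hat\pi$ be uniform on the first block.

Suppose first that $H\ge2$. The null MDP starts at the root of a complete binary tree of depth $L=\lfloor\log_2|S|\rfloor-1$. All states outside the tree are absorbing with reward zero. At an internal node the reward is zero, the first block moves left, and all other actions move right. At a leaf, every action gives reward one, stays with probability $\gamma$, and otherwise exits the tree. All policies are optimal.

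An alternative selects a leaf and a block other than the first. It raises the staying probability there by $\Delta=17\epsilon/H\le1/(2H)$. There are $2^L(\lfloor|A|/k\rfloor-1)\ge B/24$ alternatives, and they modify disjoint sets of pairs.

In an alternative, $J(\hat\pi)$ is unchanged. A smooth policy that goes to the selected leaf and plays the selected block gains

$$(1-\gamma)\gamma^L\left[\frac1{1-\gamma(\gamma+\Delta)}-\frac1{1-\gamma^2}\right]\ge\frac{\gamma^{L+1}H\Delta}4>\epsilon, \tag{8}$$

because $\gamma^{L+1}\ge\gamma^H\ge1/4$. This policy is covered.

Let the prover always behave as the honest prover does in the null MDP. The verifier must then distinguish the null from each alternative with error at most $\delta$. A transition at a modified pair contributes KL divergence at most

$$\frac{\Delta^2}{(\gamma+\Delta)(1-\gamma-\Delta)}\le4H\Delta^2.$$

Let $N_j$ count the queries to the pairs modified by alternative $j$. The chain rule and data processing give

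$$4H\Delta^2\,\mathbb E_0N_j\ge(1-2\delta)\log\frac{1-\delta}\delta=\Omega(\log(1/\delta)).$$

Summing over $j$ proves the bound.

For $H=|S|=1$, use Bernoulli$(1/2)$ rewards and raise one block to Bernoulli$(1/2+2\epsilon)$. The divergence per query is $O(\epsilon^2)$, and the same argument applies. ∎

## F Proof of Proposition 3.5

Draw $n$ transitions at every pair, giving an empirical model $(\hat r,\hat P)$. Let $v_q(s)=\max_{\pi\in\Pi_\sigma}\sum_a\pi(a|s)q(s,a)$. Let $q$ be the fixed point of the contraction $q\mapsto\hat r+\gamma\hat Pv_q$ on $[0,H]^X$, and set $v=v_q$, $\lambda=0$. We show that (7) holds with probability at least $1-\delta$.

For $t\in[0,H]$, let $q^{x,t}$ be the fixed point of the same map with coordinate $x$ held at $t$. It is independent of the samples at $x$. It is also 1-Lipschitz in $t$ in the supremum norm, and it equals $q$ at $t=q(x)$.

Put $u=v_{q^{x,t}}$. By (3) and Bernstein's inequality, the empirical and true means of $R+\gamma u(s')$ at $x$ differ by more than $\eta\kappa_u(x)/8$ with probability at most $2\exp(-n\eta^2/(320H))$. Take a union bound over $x$ and a grid of values $t$ with spacing $\eta/100$. The stated sample size makes the total failure probability at most $\delta$.

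Moving $u$ by $\eta/100$ changes this deviation by at most $\eta/50$, and changes $\kappa_u(x)$ by at most $\eta/100$. For $u=v$, the deviation is $|g(x)|$. Hence $|g|\le\eta\kappa_v/4$.

Let $\pi\in\Pi_\sigma$ attain $v_q$, and let $d=d^\pi$. Lemma 2.1(ii) gives $d^\top\kappa_v\le2+\frac\eta2d^\top\kappa_v$, so $d^\top\kappa_v\le4$. Lemma 2.1(i) then gives $U=J(\pi)-d^\top g\le J^*+\eta$. ∎

## G Proof of Proposition 3.6

**Construction.** Take a start state $s_0$, absorbing states *win* and *lose*, and $L$ layers of $n=4^L$ states. The reward is one at *win* and zero elsewhere. Set $H=L+2$. In each layer, a uniformly random half of the states is good and the rest are bad. Every layer state has an independent, uniform secret action.

Before the last layer, the secret action at a good state leads to a uniform good state of the next layer. Every other pair leads to a uniform bad state of the next layer. In the last layer, good states lead to *win* and bad states lead to *lose*.

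At $s_0$, the action of $\hat\pi$ leads to *lose*. The other action leads to a uniform bad state of layer 1 in world 0, and to a uniform good state in world 1. Thus $\hat\pi$ is optimal in world 0, and its gap in world 1 is $\gamma^{L+1}>1/3$.

Let $\mu$ give mass $1/4$ to each special state and spread the rest uniformly over the layers, with uniform actions. A layer pair has occupancy at most $2/(Ln)$ and reference mass $1/(8Ln)$. All policies are therefore covered with $B=16$. Draws from $\mu$ carry no information.

**Indistinguishability.** Consider an algorithm making $T\le n/8$ queries. Call a state seen once it has been queried or returned, and expose types only as states are seen. A newly queried state is good with probability $1/2+O(T/n)$. A transition into a layer returns a seen state with probability $O(T/n)$. Otherwise, by symmetry, it returns a uniform unseen state.

Up to total variation $O(T^2/n)$, we may therefore use an ideal process. In it, newly queried states have independent fair types, and transitions into layers always return uniform unseen states. The seen layer states then form a forest.

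Couple the two ideal worlds using the same labels, secret actions, and fair types. The transcripts agree until the algorithm queries a last-layer descendant of $s_0$ whose $L-1$ incoming actions within the layers were all secret. In world 0, the transcript is independent of the secret actions of descendants of $s_0$. This event therefore has probability at most $T2^{1-L}$.

Distinguishing the worlds requires $O(T^2/n)+T2^{1-L}\ge1/2$, so $T=\Omega(2^L)$. Finally, $|S|=L4^L+3$. ∎

## H Proof of Lemma 4.1

For distributions $\mathsf p,\mathsf q$, we have $|\mathsf p-\mathsf q|\le2\sqrt{\mathsf p}\,|\sqrt{\mathsf p}-\sqrt{\mathsf q}|+(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$ pointwise. Cauchy–Schwarz gives

$$|\mathbb E_{\mathsf p}\phi-\mathbb E_{\mathsf q}\phi|\le2h(\mathsf p,\mathsf q)\sqrt{\mathbb E_{\mathsf p}\phi^2}+h^2(\mathsf p,\mathsf q)\|\phi\|_\infty. \tag{9}$$

**Step 1: the primal bound.** Fix a covered $\pi\in\Pi_\sigma$ and let $d=d^\pi$. Put $\zeta=r+\gamma Pv-m\ge g$ and $\Delta=d^\top|\zeta|$. Define

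$$\phi(x,Y)=\frac{d(x)}{\mu(x)}\,\mathrm{sign}(\zeta(x))\,Y,$$

with $0/0=0$. Its true mean is $\Delta$, its mean under $\nu$ is zero, and $\|\phi\|_\infty\le2BH$.

By (3) and $|\zeta|\le H$, we have $\mathbb E[D^2\mid x]\le2H\kappa_v(x)+H|\zeta(x)|$. Lemma 2.1(ii) and $d^\top\lambda\le\ell\le4$ give $d^\top\kappa_v\le10+2\Delta$. By (4), the true second moment of $\phi$ is at most $81BH(1+\Delta)$. Now (9) and tolerance (a) give

$$\Delta\le18\sqrt c\,\eta\sqrt{1+\Delta}+2c\eta^2\le0.02\,\eta(1+\Delta).$$

Hence $\Delta\le\eta$, and Lemma 2.1(i) gives $J(\pi)\le U+\eta$.

**Step 2: consequences of the other tests.** Put $\bar\zeta=r+\gamma P\bar v-\bar q$. Apply (9) with $\mathsf p=\bar\nu$ to the function $w(x)\,\mathrm{sign}(\bar\zeta(x))\bar Y$. The second-moment condition on the message yields

$$\tilde d^\top|\bar\zeta|\le2\sqrt{17c}\,\eta+2c\eta^2\le9\sqrt c\,\eta. \tag{10}$$

Let $\tilde\pi(a|s)=\tilde d(s,a)/\tilde\rho(s)$, with $\tilde\pi=\hat\pi$ where $\tilde\rho=0$. Let $h_s=h(\tilde\pi(\cdot|s),\hat\pi(\cdot|s))$. The distance $h$ is a metric and does not increase under marginalization. Tolerances (b) and (c) therefore give

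$$\sum_s\tilde\rho(s)h_s^2=h^2(\tilde d,\tilde\rho\hat\pi)\le\frac{4c\eta^2}H,\qquad h^2(\rho^+,\tilde\rho)\le\frac{4c\eta}{\Lambda H^2}. \tag{11}$$

**Step 3: a potential for the overstatement.** Define

$$F=(\bar q-q^{\hat\pi})_+/H,\qquad z(s)=\sum_a\hat\pi(a|s)F(s,a).$$

Both take values in $[0,1]$, and $\bar v-v^{\hat\pi}\le Hz$. It suffices to prove $\mu_0^\top z\le\eta$.

Let $p=1+1/\Lambda\le3/2$. On $[0,1]$, the map $t\mapsto t^p$ is increasing, $p$-Lipschitz, and $(p/\Lambda)$-strongly convex. The Bellman equation gives $F\le|\bar\zeta|/H+\gamma Pz$, so

$$F^p\le p|\bar\zeta|/H+\gamma^pP(z^p). \tag{12}$$

Let $\tilde z(s)$ and $V_s$ be the mean and variance of $F(s,\cdot)$ under $\tilde\pi(\cdot|s)$. By (9),

$$z(s)-\tilde z(s)\le2h_s\sqrt{V_s}+h_s^2\le\frac{V_s}{2\Lambda}+(1+2\Lambda)h_s^2.$$

Strong convexity absorbs the variance term:

$$z(s)^p\le\tilde z(s)^p+\frac{pV_s}{2\Lambda}+4\Lambda h_s^2\le\sum_a\tilde\pi(a|s)F(s,a)^p+4\Lambda h_s^2.$$

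Sum against $\tilde\rho$, and use (10)–(12) and $\Lambda\eta\le1$, to obtain

$$\tilde\rho^\top z^p\le\gamma^p\tilde d^\top P(z^p)+30\sqrt c\,\eta/H. \tag{13}$$

**Step 4: the flow constraint.** Let $\beta=1/(\Lambda H)\le1/2$. Pointwise,

$$\rho^+\le(1+\beta)\tilde\rho+(1+1/\beta)\big(\sqrt{\rho^+}-\sqrt{\tilde\rho}\big)^2.$$

Also $(1+\beta)\gamma^p\le\gamma$, since $\gamma^{p-1}\le e^{-\beta}$. By (11) and (13),

$$(1-\gamma)\mu_0^\top z^p+\gamma\tilde d^\top P(z^p)=(\rho^+)^\top z^p\le\gamma\tilde d^\top P(z^p)+(45\sqrt c+8c)\frac\eta H.$$

Cancel the common term and apply Jensen's inequality:

$$(\mu_0^\top z)^p\le\mu_0^\top z^p\le\eta/e=\eta^p.\qquad∎$$

## I Proof of Theorem 4.2

**Sample count.** The tests in (a) have alphabet size $|X||G|=O(|X|\log2H)$.

For (b) and (c), keep a sample with probability $w(x)/B$, and otherwise output a dummy symbol. Reporting $x$ or $s$ then samples $\tilde d/B$ or $\tilde\rho/B$, completed by the dummy. To sample $\rho^+/B$, use this procedure with probability $\gamma$ and report $s'$. With the remaining probability, report a draw from $\mu_0$ that is kept with probability $1/B$.

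Scale the claimed distributions in the same way. The resulting squared distances are at least $1/B$ times the original ones, so we test with tolerances divided by $B$. Adding the five testing costs and $n_1$ gives the stated bound.

**Completeness.** The prover sends a certificate attaining $\bar J$, together with $m=r+\gamma Pv$, $\bar q=q^{\hat\pi}$, and $w=d^{\hat\pi}/\mu$. It takes $\rho$ to be the state marginal of $d^{\hat\pi}$, and $\nu,\bar\nu$ to be the true laws.

Lemma 2.1(ii), applied to $(\bar v,\bar q,0)$ and $\hat\pi$, gives $\kappa_{\bar v}^\top d^{\hat\pi}\le2$. By (3) and (4), $\mathbb E[w^2\bar Y^2]\le B(1+16H)\le17BH$. All five distances are zero. By (6) and $\ell\le1$, one run accepts with probability at least $9/10$.

**Soundness.** Suppose $J_B-J(\hat\pi)>\tau+10\eta$, and fix a message that meets the stated conditions. If $\ell>4$ or some distance reaches its tolerance, one run rejects with probability at least $19/20$. Otherwise Lemma 4.1 gives $U-(1-\gamma)\mu_0^\top\bar v>\tau+8\eta$. By (6), the final check then fails with probability at least $19/20$. Majority voting completes the proof. ∎

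## J Proof of Theorem 4.3

In each part, $\hat\pi$ always plays an action $a_0$. We construct a null instance in which $\hat\pi$ is covered and optimal. We also construct random alternatives, indexed by $\theta$, in which a covered policy beats $\hat\pi$ by more than $\epsilon$.

The prover always behaves as in the null. The null law of the $N$ samples and the mixture of alternative laws must then have total variation distance at least $1/2$. Their $\chi^2$-divergence is thus at least one. Let $\mathcal L_\theta$ be the likelihood ratio of one sample, and put $\Gamma=\mathbb E_0[\mathcal L_\theta\mathcal L_{\theta'}]$ for independent $\theta,\theta'$. Since $1+\chi^2=\mathbb E\,\Gamma^N$, verification requires

$$\mathbb E\exp\big(N(\Gamma-1)\big)\ge2. \tag{14}$$

### Part (i)

Start uniformly on $n=|S|-1$ states that behave like the leaves in Appendix E. The last state is the sink. At each of the $n$ states, form $k=\lfloor(|A|-1)/2\rfloor$ couples of actions other than $a_0$. An alternative assigns an independent uniform sign $\theta_i$ to each of the $kn$ couples. Its two staying probabilities become $\gamma\pm\theta_i\Delta$, where $\Delta=17\epsilon/H$.

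Let $\mu$ spread mass $1/B$ uniformly over the $n$ pairs $(s,a_0)$, and mass $2/B$ over the $2kn$ perturbed pairs. The remaining mass, at least $1/B$, is on the sink with action $a_0$. Both $\hat\pi$ and the policy that is uniform on the improved actions, and plays $a_0$ at the sink, are covered. The latter gains more than $\epsilon$, by (8) with $L=0$.

A direct calculation gives

$$\Gamma-1=\frac\alpha{kn}\sum_i\theta_i\theta_i',\qquad\alpha=\frac{2\Delta^2}{B\gamma(1-\gamma)}=O\!\left(\frac{\epsilon^2}{BH}\right).$$

The left side of (14) is at most $\exp(N^2\alpha^2/(2kn))$. Thus $N=\Omega(\sqrt{kn}/\alpha)$. ∎

### Part (ii)

The alternatives will move $\hat\pi$ slowly into a set of states that the data rarely visit.

**Parameters.** Let $L=\lceil2\log_2H\rceil$ and $\omega=L/H\le1$. Let $\alpha$ be the power of two in $(32\epsilon,64\epsilon]$. Define a distribution on types $0,\ldots,L$ by $m_i=\alpha2^{-i}$ for $i\ge1$, with the remaining mass on type 0. Put $p=(1-m_L)/2$. Let $n$ be the largest multiple of $1/m_L$ that is at most $|S|-2$.

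**Instances.** There are $n$ main states, a start state $s_0$ with reward zero, and an absorbing state with reward $p$. Any other states are unreachable. At $s_0$, action $a_0$ leads to a uniform main state, and all other actions lead to the absorbing state. Actions have no effect elsewhere.

The distribution $\mu$ gives mass $1/B$ each to $(s_0,a_0)$, to one other pair at $s_0$, and to the uniform distribution on main states with action $a_0$. The remainder is on the absorbing state with action $a_0$.

In the null, main states give Bernoulli$(p)$ rewards and move independently to uniform main states. Every policy has return $\gamma p$, and $\hat\pi$ is covered.

An alternative $\theta$ is a uniformly random partition of the main states into types of sizes $m_in$. Types evolve by a matrix $T$. Types $0$ and $L$ are absorbing, and every other type increases by one with probability $\omega$ and otherwise stays. The next state is uniform within its type. Rewards are independent Bernoulli$(p_i)$ variables, with $p_L=0$ and $p_i=1/2$ for $i<L$.

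From type 1, the expected time to reach type $L$ is at most $H$. Jensen's inequality gives

$$J(\hat\pi)\le\frac\gamma2\big(1-m_L-m_1\gamma^H\big)\le\gamma p-\frac\alpha{32}<\gamma p-\epsilon.$$

A covered policy still earns $\gamma p$ by moving to the absorbing state.

**The second moment.** Let $o_{ij}$ be the fraction of main states having type $i$ in $\theta$ and type $j$ in $\theta'$. Write $o_{ij}=m_im_j+E_{ij}$. The matrix $E$ has zero row and column sums. With $u_i=(p_i-p)/\sqrt{p(1-p)}$,

$$B(\Gamma-1)=\sum_{i,j,i',j'}o_{ij}\,o_{i'j'}(1+u_iu_j)\frac{T_{ii'}T_{jj'}}{m_{i'}m_{j'}}-1.$$

Define

$$b_j=\frac{\sum_im_iT_{ij}}{m_j}-1,\qquad y_j=\frac{\sum_im_iu_iT_{ij}}{m_j}.$$

Each of $u,b,y$ has mean zero under $m$. Expanding in $E$ gives

$$B(\Gamma-1)=u^\top Eu+b^\top Eb+y^\top Ey+\mathcal Q(E), \tag{15}$$

where $\mathcal Q$ is a quadratic form whose coefficients do not depend on $n$.

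Let $\|f\|^2=\sum_im_if_i^2$. Since $b_0=0$ and $|b_j|\le2\omega$, we have $\|b\|^2\le4\alpha\omega^2$. Also $\|u\|^2=m_L/(1+m_L)\le\alpha/H^2$. Cauchy–Schwarz and $1+b_j\le3$ give $\|y\|^2\le3\|u\|^2$. Hence

$$\|u\|^2+\|b\|^2+\|y\|^2\le\Sigma:=8\alpha\omega^2.$$

**Passing to the limit.** Set $N=\lfloor B\sqrt n/\Sigma\rfloor$ and let $n\to\infty$. By the central limit theorem for contingency tables with fixed margins, $\sqrt nE$ converges to a centered Gaussian with covariance $(\mathrm{diag}(m)-mm^\top)^{\otimes2}$. For centered $f$, the limit of $\sqrt n\,f^\top Ef$ thus has standard deviation $\|f\|^2$. Also $\sqrt n\,\mathcal Q(E)\to0$ in probability. By (15), $N(\Gamma-1)$ converges to a centered Gaussian of variance at most one.

Each $no_{ij}$ is hypergeometric, so Hoeffding's inequality makes $\sqrt nE_{ij}$ sub-Gaussian uniformly in $n$. Since $|E_{ij}|\le1$, (15) gives $|N(\Gamma-1)|\le C\sqrt n\max_{ij}|E_{ij}|$, with $C$ independent of $n$. The variables $\exp(N(\Gamma-1))$ are therefore uniformly integrable, and

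$$\limsup_{n\to\infty}\mathbb E\exp\big(N(\Gamma-1)\big)\le e^{1/2}<2.$$

Thus (14) fails for all large $n$. Verification needs more than

$$\lfloor B\sqrt n/\Sigma\rfloor=\Omega\!\left(\frac{B\sqrt{|S|}\,H^2}{\epsilon\log^2H}\right)$$

samples. ∎
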